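# Time-reversal in the infinite state space limit: A Hörmander theorem for Markov jump processes with smooth rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-discrete diffusion model learns ratios of neighboring probabilities, whereas a state-continuous one learns the score. Winkler, Richter and Opper argued that for the Ehrenfest process the first object turns into the second as the state space is refined, and they left the general case open. We settle it for lattice Markov jump processes in fixed dimension with finitely many jump directions, smooth rates and a non-explosive diffusion limit. Two conditions suffice: the parabolic Hörmander condition, and an aperiodicity condition on the jumps whose rates diverge. Under them we prove a lattice version of Hörmander's theorem: at positive times, all difference quotients of the rescaled probabilities are locally bounded, uniformly in the step size and in the data. Consequently, for every weakly convergent sequence of data distributions, the discrete score and the backward jump moments converge to their continuous counterparts wherever the limiting density is positive. For real-analytic limiting coefficients, both conditions are also necessary. We further show that a continuous score model, inserted into the discrete sampler, asymptotically keeps its total variation guarantee on path space.

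## 1. Introduction

Diffusion-based generative models corrupt data with a Markov process and learn to run this process backwards. If the process solves a stochastic differential equation (SDE), the unknown part of its time-reversal is the score $\nabla\log p_t$ (Anderson, 1982; Song et al., 2021). If it is a Markov jump process, the unknown part consists of the ratios $p_t(y)/p_t(x)$ (Campbell et al., 2022). Winkler et al. (2024) linked the two settings through the Ehrenfest process with step size $\delta=2/\sqrt S$, which tends to an Ornstein–Uhlenbeck process as $S\to\infty$. Their link is the approximation

$$
\frac{p^\delta_t(x+\delta z)}{p^\delta_t(x)}\approx 1+\delta\, z\cdot\nabla\log p_t(x), \tag{1}
$$

which allows a model trained in one setting to be used in the other. They support it by a formal argument and by experiments, expect a version for other birth-death processes (their Remarks 3.5 and 3.6), and leave further generalization as an open problem.

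Relation (1) does not follow from the usual diffusion approximation. Convergence in law concerns averages over many states, while (1) concerns the second significant term of the probability of a single state. In fact, a process can have the same first two jump moments as the Ehrenfest process and violate (1), see Section 5.1. A general theory must also allow singular data, irreversible dynamics and noise that acts on only some coordinates.

We work in fixed dimension, with finitely many jump directions and rates that depend smoothly on the scaled state (Assumption 2.1). Our contributions are the following:

- Under a bracket condition (H) and an aperiodicity condition (A), we prove that the master equation is smoothing *uniformly in the step size*.
- We deduce (1) and the convergence of the backward jump moments, at positive times and where $p_t>0$, for all weakly convergent data.
- For real-analytic limiting coefficients, we show that (1) holds for all such data *if and only if* (H) and (A) hold.
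- Under (H) and (A), we show that the Girsanov error bound of a continuous score model carries over to the discrete sampler as $\delta\to0$.

The paper is structured as follows. Section 2 introduces the processes and the two conditions, and Section 3 states the main theorems. Section 4 treats the transfer of trained models and the rate of convergence. Section 5 gives examples and Section 6 concludes. All proofs are in Appendix A.

### 1.1. Related work

After Winkler et al. (2024), the closest work is that of Chandra et al. (2025). For a Wright–Fisher population model, they obtain Gaussian and simplicial diffusion as limits, at the level of paths and of the evidence lower bound. Sahoo et al. (2025) relate the marginals of uniform and Gaussian diffusion, and Shenfeld et al. (2026) construct jump processes from denoisers for Poisson and binomial noise. These works treat particular noising mechanisms.

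The regularity of degenerate diffusions goes back to Hörmander (1967). Local limit and total variation theorems for approximating chains are known when the innovations have a density or an absolutely continuous component, including some degenerate cases (Bally & Talay, 1996; Konakov & Mammen, 2000; Konakov et al., 2010; Bally & Rey, 2016). This requirement excludes lattices. On discrete spaces there are results for elliptic difference equations (Thomée & Westergren, 1968), symmetric elliptic chains (Stroock & Zheng, 1997), random walks on groups of polynomial growth (Alexopoulos, 2002) and the Kolmogorov equation (Porretta & Zuazua, 2017). Gyöngy & Krylov (2011) treat degenerate difference schemes with smooth data. We are not aware of an earlier smoothing theorem, uniform in the step size, for lattice processes under a general bracket condition.

Our proof uses the commutator induction of Kohn (1973) and the treatment of nonnegative coefficients by Oleinik & Radkevich (1973). Applying the induction to scalar potentials is familiar from Schrödinger operators (see Helffer & Nier, 2005). The new ingredient is a splitting of the jump generator that isolates the same drift at every lattice frequency.

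### 1.2. Notation

The step size $\delta$ tends to zero along a sequence. We write $p^\delta_t(x)=\mathbb P(M_\delta(t)=x)$ and $u^\delta_t=\delta^{-d}p^\delta_t$. For $z\in\mathbb Z^d$ let $\Delta_zf(x)=(f(x+\delta z)-f(x))/\delta$, and let $\Delta^\alpha=\Delta_{e_1}^{\alpha_1}\cdots\Delta_{e_d}^{\alpha_d}$. Lattice functions converge *locally uniformly* if they converge uniformly over the lattice points of each compact set. A function is *flat* at $x$ if it vanishes there together with all its derivatives.

## 2. Time-reversed Markov jump processes

Let $O\subset\mathbb R^d$ be open and let $\mathcal J\subset\mathbb Z^d\setminus\{0\}$ be finite. We consider non-explosive Markov jump processes $M_\delta$ on subsets of translates of $\delta\mathbb Z^d$, with all jumps in $\delta\mathcal J$. The rates are time-independent. A scalar noise schedule can be included by a time transformation.

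**Assumption 2.1** (Smooth rates with a diffusion limit). There are exponents $\kappa_z\in[0,2]$ and smooth functions $g_z^\delta$ on $O$ with the following properties.

1. On each compact subset of $O$ and for small $\delta$, every lattice point is a state, $g^\delta_z\ge0$, and
$$r^\delta(x+\delta z\,|\,x)=\delta^{-\kappa_z}g^\delta_z(x).$$
2. The functions $g_z^\delta$ and the first jump moment $b^\delta=\sum_z\delta^{1-\kappa_z}g_z^\delta\, z$ converge to $g_z$ and $b$, locally uniformly with all derivatives.
3. Let $a_z=g_z$ if $\kappa_z=2$ and $a_z=0$ otherwise. Solutions of
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sum_{z\in\mathcal J}\sqrt{a_z(X_t)}\;z\,\mathrm dW^z_t \tag{2}$$
that start in $O$ exist and stay in $O$ for all times.

The coefficients of (2) are locally Lipschitz, see (8) below. Its diffusion matrix is $D=\sum_z a_z\,zz^\top$, which may be singular everywhere.

We speak of *convergent data* if $p_0^\delta$ converges weakly to a probability measure on $O$, which we take as the law of $X_0$. In that case $M_\delta$ converges in law to $X$ on path space. This is the classical diffusion approximation theorem for vanishing jumps and locally uniformly convergent jump moments (Ethier & Kurtz, 1986, Section 7.4), applied after localization.

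The time-reversal of $M_\delta$ has the rates (Campbell et al., 2022)

$$
\overleftarrow r{}^\delta_t(x-\delta z\,|\,x)=\frac{p^\delta_t(x-\delta z)}{p^\delta_t(x)}\;r^\delta(x\,|\,x-\delta z). \tag{3}
$$

We denote its first and second jump moments by $\overleftarrow b{}^\delta$ and $\overleftarrow D{}^\delta$.

### 2.1. Bracket and aperiodicity conditions

Let $\mathfrak L$ be the smallest set of vector fields that contains all $a_zz$ and is closed under Lie brackets with $b$ and with the $a_zz$. Call a jump $z$ *fast* if $\kappa_z>0$.

**(H)** For every $x\in O$, the vectors $f(x)$, $f\in\mathfrak L$, span $\mathbb R^d$.

**(A)** For every $x\in O$, the fast jumps $z$ for which $g_z$ is not flat at $x$ generate the group $\mathbb Z^d$.

Condition (H) is the parabolic Hörmander condition, and it holds whenever $D$ is positive definite. Condition (A) has no continuous analog. It may be met by jumps that leave no trace in (2), and it allows their rates to vanish to any finite order.

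## 3. The infinite state space limit

### 3.1. Regularity uniformly in the step size

**Theorem 3.1** (Hörmander's theorem on the lattice). *Suppose Assumption 2.1, (H) and (A) hold. For every compact $K\subset(0,\infty)\times O$, every $k\ge0$ and every multi-index $\alpha$ there are $C,\delta_0>0$ such that*

$$
|\partial_t^k\Delta^\alpha u^\delta_t(x)|\le C
$$

*at all lattice points of $K$, for all $\delta<\delta_0$ and all initial distributions.*

*Proof.* See Appendix A.4.

**Remark 3.2** (Role of the two conditions). A lattice function can be irregular in two ways. It can vary on a scale between $\delta$ and $1$, or it can carry an oscillating factor $e^{i\theta_0\cdot x/\delta}$ with $\theta_0\neq0$ in the torus. The first is excluded by (H). The second is damped by any jump with $e^{iz\cdot\theta_0}\ne1$, but only where that jump is active. We use (H) a second time to carry this damping into the set where its rate vanishes.

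### 3.2. Connections between time-reversal and score-based generative modeling

**Theorem 3.3** (Convergence of the time-reversal). *Suppose Assumption 2.1, (H) and (A) hold, and let the data be convergent. Then $X_t$ has a density $p_t$ that is smooth on $(0,\infty)\times O$. For every $\alpha$,*

$$
\Delta^\alpha u^\delta_t\to\partial^\alpha p_t \tag{4}
$$

*locally uniformly on $(0,\infty)\times O$. On every compact subset of $\{(t,x):t>0,\ p_t(x)>0\}$, the probabilities $p_t^\delta(x)$ are positive for small $\delta$, and uniformly there*

$$
\frac{p^\delta_t(x+\delta z)}{p^\delta_t(x)}=1+\delta\,z\cdot\nabla\log p_t(x)+o(\delta)\qquad\text{for each }z\in\mathbb Z^d, \tag{5}
$$

$$
\overleftarrow b{}^\delta\to-b+\nabla\!\cdot\! D+D\,\nabla\log p_t,\qquad \overleftarrow D{}^\delta\to D. \tag{6}
$$

*Proof.* See Appendix A.4.

The limits in (6) are the usual coefficients of a time-reversed SDE (Anderson, 1982; Haussmann & Pardoux, 1986). For constant $D$ they are the ones anticipated by Winkler et al. (2024).

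For analytic coefficients the two conditions are exactly the right ones.

**Theorem 3.4** (Characterization). *Suppose Assumption 2.1 holds, $O$ is connected, $b$ and all $g_z$ are real-analytic, and $g_z\not\equiv0$ for every fast $z$. The following are equivalent.*

1. *Condition (H) holds and the fast jumps generate $\mathbb Z^d$.*
2. *For all convergent data and all $t>0$, $X_t$ has a continuous density $p_t$ and $u_t^\delta\to p_t$ locally uniformly on $O$.*
3. *For all convergent data and all $t>0$, $X_t$ has a $C^1$ density $p_t$. On compact subsets of $\{p_t>0\}$, the probabilities $p_t^\delta$ are eventually positive and (5) holds uniformly for $z\in\mathcal J$.*

*Proof.* See Appendix A.5.

The necessity of a bracket condition for the existence of densities is classical (cf. Ichihara & Kunita, 1974). Theorem 3.4 says that once the continuous model has a score for all data, the only further obstruction to (1) is arithmetic.

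## 4. Computational aspects

### 4.1. Transfer of trained models

Fix $0<t_0<T$. Let $s$ be a score model that is continuous on $G=\{(t,x)\in[t_0,T]\times O:p_t(x)>0\}$. Following Winkler et al. (2024), we insert it into (3) by means of (1). Let $\widehat M_\delta$ start from $p^\delta_T$ and run backwards to $t_0$ with rates

$$
\widehat r_t(x-\delta z\,|\,x)=\big(1-\delta\,z\cdot s(t,x)\big)_+\;r^\delta(x\,|\,x-\delta z).
$$

It may be continued arbitrarily if it leaves $G$ or explodes.

**Proposition 4.1** (Transfer). *Under the assumptions of Theorem 3.3, the path laws of $\widehat M_\delta$ and of the exact time-reversal on $[t_0,T]$ satisfy*

$$
\limsup_{\delta\to0}\mathrm{TV}\le\frac12\left(\int_{t_0}^T\mathbb E\Big[\big((s-\nabla\log p_t)^\top D\,(s-\nabla\log p_t)\big)(t,X_t)\Big]\mathrm dt\right)^{1/2}.
$$

*Proof.* See Appendix A.6.

The right-hand side is the Girsanov bound of the continuous model. With the exact score, the entire trajectory of the transferred sampler becomes statistically indistinguishable from that of the exact discrete reversal.

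### 4.2. Rate of convergence

Passing from weak convergence to scores costs nothing in the rate.

**Proposition 4.2.** *In addition to the assumptions of Theorem 3.3, suppose that $\delta^{2-\kappa_z}g_z^\delta-a_z$ and $b^\delta-b$ are $O(\delta)$, locally with all derivatives. Suppose also that for each $T$ and each compact $K\subset O$ there are $C,m$ with*

$$
|\mathbb E\varphi(M_\delta(t))-\mathbb E\varphi(X_t)|\le C\delta\|\varphi\|_{C^m} \tag{7}
$$

*for $t\le T$ and smooth $\varphi$ supported in $K$. Then the errors in (4) and (6) are $O(\delta)$, and the error in (5) is $O(\delta^2)$.*

*Proof.* See Appendix A.6.

By Duhamel's formula, (7) holds if the generators differ by $O(\delta)\|\varphi\|_{C^3}$ on the whole state space, the limiting semigroup is bounded on $C_b^3$ over bounded time intervals, and the initial laws are at Wasserstein distance $O(\delta)$. The first two requirements are met by the Ehrenfest process.

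## 5. Examples

### 5.1. The Ehrenfest process and a counterexample

The scaled Ehrenfest process has rates $\delta^{-2}(1\mp\delta x/2)$ for the jumps $\pm\delta$. Thus $b=-x$ and $D=2$, and Theorem 3.3 applies, also to $d$ independent copies with dependent data.

Now take jumps $\pm2\delta$ with rates $\delta^{-2}(1\mp\delta x)_+/4$. Again $b=-x$ and $D=2$, but (A) fails. Put mass $1/2$ on an even site near $1$ and mass $1/2$ on an odd site near $-1$. Theorem 3.3 applies to each sublattice separately and gives

$$
\overleftarrow b{}^\delta(t,x)=x-\frac{2(x\mp e^{-t})}{1-e^{-2t}}+o(1),
$$

with the sign determined by the parity of $x/\delta$. The forward process, and hence its time-reversal, converges in law. Nevertheless, the learned rates do not approach the score of the limiting Gaussian mixture.

### 5.2. Population processes

The Moran model with $\delta=1/S$ has birth rate $\delta^{-2}(1-x)(x+\delta\alpha)/2$ and death rate $\delta^{-2}x(1-x+\delta\beta)/2$. For $\alpha,\beta\ge1$ its Wright–Fisher limit stays in $O=(0,1)$. Here $D=x(1-x)$, so (6) contains the additional term $1-2x$.

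For a reaction network with smooth rates $S\beta_z(n/S)$ and an equilibrium $y_*$ of its rate equation, put $\delta=S^{-1/2}$ and $x=\delta(n-Sy_*)$. Then $g_z^\delta(x)=\beta_z(y_*+\delta x)$ and $\kappa_z=2$. Suppose the $\beta_z$ are smooth and nonnegative near the interior point $y_*$. Theorem 3.3 applies if the reactions with $\beta_z(y_*)>0$ generate $\mathbb Z^d$. No reaction needs to be reversible.

### 5.3. Degenerate noise

Let a position $x$ jump by $\pm\delta$ at rate $\delta^{-1}(1\pm v)^2/4$, and let a velocity $v$ jump by $\pm\delta$ at rate $\delta^{-2}(1\mp\delta(x+2v)/2)_+$. Restrict the process to a finite box that grows to $\mathbb R^2$. The limit is the critically damped Langevin diffusion

$$
\mathrm dx=v\,\mathrm dt,\qquad \mathrm dv=-(x+2v)\,\mathrm dt+\sqrt2\,\mathrm dW,
$$

which Dockhorn et al. (2022) use for generative modeling. Its diffusion matrix has rank one, but (H) and (A) hold.

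They also hold for the rates $\delta^{-2}$ in the directions $\pm e_1$ and $\delta^{-2}x_1^{2k}$ in the directions $\pm e_2$, although the second coordinate is frozen on the line $x_1=0$.

## 6. Conclusion

For lattice processes with smooth rates, the discrete score converges to the continuous one under a bracket condition and an aperiodicity condition, with no regularity of the data. In the analytic case these conditions are also necessary. Our constants depend on the dimension and on the distance from time zero, and we have not quantified either dependence. Unbounded jump ranges and non-smooth rates are not covered.

## A. Proofs and additional statements

In Sections A.1–A.4 we assume (H) and (A). Constants are independent of $\delta$, which is taken small.

### A.1. Localization and operator calculus

**Localization.** After a translation by $O(\delta)$, the lattice is $\delta\mathbb Z^d$. After adding jumps of rate zero, $\mathcal J=-\mathcal J$. Fix a compact $K_0\subset O$. Choose $\psi\in C_c^\infty(O;[0,1])$ equal to one near $K_0$ and such that $1-\psi$ is flat wherever it vanishes. Put

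$$
R_z=\psi\,\delta^{2-\kappa_z}g_z^\delta+1-\psi .
$$

The rates $\delta^{-2}R_z$ agree with the given ones near $K_0$. Through Section A.3, the symbols $b^\delta=\delta^{-1}\sum_zR_zz$, $b=\lim b^\delta$ and $a_z=\lim R_z$ refer to these modified rates. All these functions are constant outside a compact set and converge with all derivatives.

Condition (H) now holds on all of $\mathbb R^d$. Where $\psi<1$, the fields $a_zz$ already span. Where $\psi=1$, no Taylor series has changed.

A nonnegative function with bounded Hessian satisfies $|\nabla R|^2\le2\|\nabla^2R\|_\infty R$. Hence, uniformly in $\delta$,

$$
\rho_z:=\sqrt{R_z}\ \text{ is Lipschitz},\qquad R_z+|\nabla R_z|\le C\rho_z. \tag{8}
$$

The generator and the operator of the master equation are

$$
L=\delta^{-1}\sum_zR_z\Delta_z,\qquad P=\partial_t-L^* .
$$

**Norms.** Unless stated otherwise, functions belong to $C_c^1(\mathbb R;\ell^2(\delta\mathbb Z^d))$, with $\langle u,w\rangle=\int\delta^d\sum_xu\bar w\,\mathrm dt$. Let $\xi$ be the spatial frequency and $\theta=\delta\xi\in\mathbb T^d$. We use the same letter for a Fourier multiplier and its symbol, so that $\Delta_z=(e^{iz\cdot\theta}-1)/\delta$. Define

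$$
\Lambda=\Big(1+\sum_j|\Delta_{e_j}|^2\Big)^{1/2},\qquad\|u\|_s=\|\Lambda^su\|,
$$

$$
Q(u)=\|u\|+\sum_z\|\rho_z\Delta_zu\|,\qquad N(u)=\|u\|+\|Pu\|.
$$

On $[-\pi/\delta,\pi/\delta]^d$ the weight $\Lambda$ is comparable to $1+|\xi|$. For fixed $\delta$ all these norms are finite.

**Symbols.** A symbol of order $m$ is a family $\sigma=\sigma_0(t,\xi)+\sigma_1(t,x,\xi)$ that is $2\pi/\delta$-periodic in $\xi$. We require $\Lambda^{|\beta|-m}\partial_t^k\partial_\xi^\beta\sigma_0$ to be bounded, and $\Lambda^{|\beta|-m}\partial_t^k\partial_\xi^\beta\sigma_1$ to be bounded in the Schwartz space of $x\in\mathbb R^d$, uniformly in $\delta,t,\xi$. Let $\Psi^m$ be the class of the corresponding operators

$$
u\mapsto(2\pi)^{-d}\int_{[-\pi/\delta,\pi/\delta]^d}e^{ix\cdot\xi}\sigma(t,x,\xi)\,\hat u(t,\xi)\,\mathrm d\xi .
$$

The rules of Kohn & Nirenberg (1965) hold uniformly in $\delta$:

- An operator in $\Psi^m$ is bounded from $\|\cdot\|_{s+m}$ to $\|\cdot\|_s$. Its adjoint has symbol $\bar\sigma$ up to order $m-1$.
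- A product has symbol $\sum_{|\alpha|<k}(-i)^{|\alpha|}\partial_\xi^\alpha\sigma\,\partial_x^\alpha\sigma'/\alpha!$ up to order $m+m'-k$.

Indeed, Fourier inversion in $x$ writes each operator as a multiplier plus a rapidly convergent integral of modulations $e^{i\omega\cdot x}$ times multipliers. Moving a multiplier past $e^{i\omega\cdot x}$ shifts its argument by $\omega$. The rules then follow from Taylor's formula in $\omega$ and the inequality $\Lambda(\xi+\omega)\le(1+|\omega|)\Lambda(\xi)$.

Since $\Lambda\le C/\delta$, a smooth function $Z(\theta)$ on the torus has order $0$, and $Z/\delta$ has order $1$ if $Z(0)=0$. Such a $Z$ is a combination of lattice shifts with rapidly decreasing coefficients that do not depend on $\delta$. By (8), the commutator $[\rho_z,Z]$ therefore has norm $O(\delta)$. As $\delta\Delta_z$ is bounded, we obtain

$$
\|(\rho_z+\delta)Z\Delta_zu\|\le CQ(u). \tag{9}
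$$

### A.2. Splitting the generator at an arbitrary frequency

Fix $\theta_0\in\mathbb T^d$ and a small closed ball around it, which excludes $0$ if $\theta_0\neq0$. We choose it so small that, for each $z\in\mathcal J$, one of the following holds on the ball:

- $e^{iz\cdot\theta}\ne1$ throughout;
- $e^{iz\cdot\theta_0}=1$ and $|z\cdot(\theta-\theta_0)|\le1$.

Let $\chi$ be a real smooth cutoff supported in the ball and equal to one near $\theta_0$. Define the multipliers

$$
\nabla^\chi=\frac{i\chi\,(\theta-\theta_0)}{\delta},\qquad \mathsf H=\frac{1-\chi}{\delta},\qquad Z_z=\chi\,\frac{e^{iz\cdot\theta}-1-iz\cdot(\theta-\theta_0)}{(e^{iz\cdot\theta}-1)^2}.
$$

In both cases above, $Z_z$ is smooth on the torus, and $z\cdot\nabla^\chi$ is a smooth function of $\theta$ times $\Delta_z$. Also $\nabla^\chi\in\Psi^1$. The definitions give $\delta^{-1}\Delta_z=\Delta_z(Z_z\Delta_z+\mathsf H)+\delta^{-1}z\cdot\nabla^\chi$. Multiplying by $R_z$ and summing yields the exact identity

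$$
L=b^\delta\cdot\nabla^\chi+\mathsf K,\qquad \mathsf K=\sum_zR_z\Delta_z(Z_z\Delta_z+\mathsf H). \tag{10}
$$

The drift $b^\delta$ is the same for every $\theta_0$. The choice $\theta_0=0$, for which $\mathsf H\in\Psi^1$, shows that $L\in\Psi^2$.

**Lemma A.1.** *For every $\theta_0$, we have $|\langle u,\mathsf Kw\rangle|\le CQ(u)\big(Q(w)+\|\mathsf Hw\|\big)$.*

*Proof.* We have $\Delta_z^*=\Delta_{-z}=-e^{-iz\cdot\theta}\Delta_z$ and

$$
\Delta_{-z}(R_zu)=R_z\Delta_{-z}u+(\Delta_{-z}R_z)\,u(\cdot-\delta z).
$$

By (8), $|\Delta_{-z}R_z|\le C(\rho_z+\delta)$. Hence, for any $y$,

$$
|\langle u,R_z\Delta_zy\rangle|\le C\big(\|\rho_z\Delta_{-z}u\|+\|u\|\big)\,\|(\rho_z+\delta)y\|.
$$

Take $y=Z_z\Delta_zw+\mathsf Hw$ and apply (9) to both factors. ∎

**Lemma A.2** (Energy and commutators). *Let $A\in\Psi^m$ and $s\in\mathbb R$.*

*(a) $Q(u)^2\le C\big(|\langle Pu,u\rangle|+\|u\|^2\big)$. In particular, $Q(u)\le CN(u)$.*

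*(b) If $B$ is $[P,A]$ or its adjoint, then $\|Bu\|_{s-m}\le CQ(\Lambda^su)$.*

*(c) $Q(Au)^2\le CN(u)\|Au\|_m$.*

*Proof.* (a) The identity $2\operatorname{Re}[(u'-u)\bar u]=|u'|^2-|u|^2-|u'-u|^2$ gives

$$
2\operatorname{Re}\langle Pu,u\rangle=\sum_z\|\rho_z\Delta_zu\|^2-\langle(L^*1)u,u\rangle .
$$

By Taylor's formula, $L^*1=\delta^{-2}\sum_z(R_z(\cdot-\delta z)-R_z)=-\nabla\cdot b^\delta+O(1)$, which is bounded.

(b) Let $\mathcal I^m$ consist of the operators whose symbols are finite sums of terms $\gamma\,\Delta_z\,\sigma+\sigma'$. Here $\gamma$ is $R_z$ or one of its first derivatives, and $\sigma,\sigma'$ have order $m$. By the calculus, $\mathcal I^m$ is closed under adjoints and $\Psi^k\mathcal I^m\Psi^l\subset\mathcal I^{k+m+l}$. By (8), every $B\in\mathcal I^0$ satisfies $\|Bu\|\le CQ(u)$. Applying this to $\Lambda^{s-m}B\Lambda^{-s}$ gives the claimed bound for all $B\in\mathcal I^m$.

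It remains to show $[P,A]\in\mathcal I^m$. Let $\ell$ be the symbol of $L$. Differentiating its definition in $\xi$, and (10) with $\theta_0=0$ in $x$, gives

$$
\partial_{\xi_j}\ell=i\sum_zz_jR_z\Delta_z+ib_j^\delta,\qquad
\partial_{x_j}\ell=\sum_z(\partial_jR_z)\Delta_z(Z_z\Delta_z+\mathsf H)+\partial_jb^\delta\cdot\nabla^\chi .
$$

If $A$ has symbol $\sigma$, then $[L,A]$ has symbol $-i(\partial_\xi\ell\cdot\partial_x\sigma-\partial_x\ell\cdot\partial_\xi\sigma)$ up to order $m$. Thus $[L,A]\in\mathcal I^m$. Finally, $[L^*,A]=[A^*,L]^*$ and $[\partial_t,A]\in\Psi^m$.

(c) By (a) and (b), $\|PAu\|_{-m}+\|Au\|_{-m}\le CN(u)$. Now apply (a) to $Au$. ∎

### A.3. The subelliptic estimate

Fix $\theta_0$ and $\chi$ as above. Let $\mathcal V$ be the space of functions whose spatial spectrum lies in a fixed closed ball around $\theta_0$ inside the interior of $\{\chi=1\}$. For $A$ of any order,

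$$
\|\mathsf HAv\|\le C\|v\|\qquad(v\in\mathcal V). \tag{11}
$$

To see this, write $v=\chi_1v$ with $\chi_1$ supported in the interior of $\{\chi=1\}$. In $\delta^{-1}(1-\chi)A\chi_1$, attach the factor $\delta^{-1}$ to whichever of $1-\chi$ and $\chi_1$ vanishes at $\theta=0$. All three factors then belong to the calculus, and every term in the expansion of their product vanishes.

Call a time-independent $F\in\Psi^1$ *controlled* if there is $\varepsilon\in(0,1]$ with

$$
\|Fv\|_{\varepsilon-1}\le CN(v)\qquad(v\in\mathcal V).
$$

This property is preserved by sums and by left multiplication with time-independent elements of $\Psi^0$. The operators $G_z=R_z\,z\cdot\nabla^\chi$ are controlled with $\varepsilon=1$, by (9) and Lemma A.2(a).

**Lemma A.3** (Brackets). *If $F$ is controlled and $F+F^*\in\Psi^0$, then $[G_z,F]$ and $[b^\delta\cdot\nabla^\chi,F]$ are controlled.*

*Proof.* Let $\varepsilon$ be the exponent of $F$. For $B=[G_z,F]$, put $E=\Lambda^{\varepsilon-2}B\in\Psi^{\varepsilon-1}$. Then

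$$
\|Bv\|_{\varepsilon/2-1}^2=\langle Fv,G_z^*Ev\rangle-\langle G_zv,F^*Ev\rangle .
$$

Modulo $\Psi^{\varepsilon-1}$ we have $G_z^*E=-EG_z$ and $F^*E=-EF$. Both terms are therefore at most $C(\|Fv\|_{\varepsilon-1}+\|v\|)(\|G_zv\|+\|v\|)\le CN(v)^2$.

For the drift, let $V=\partial_t+b^\delta\cdot\nabla^\chi$ and $B=[V,F]=[b^\delta\cdot\nabla^\chi,F]$. Put $E=\Lambda^{\varepsilon/2-2}B\in\Psi^{\varepsilon/2-1}$. Since $V^*E=-EV$ modulo $\Psi^{\varepsilon/2-1}$,

$$
\|Bv\|^2_{\varepsilon/4-1}=-\langle E^*Fv,Vv\rangle-\langle Vv,F^*Ev\rangle+O(N(v)^2).
$$

It suffices to bound $\langle Vv,Av\rangle$ for $A=E^*F$ and for $A=F^*E$. In both cases $A\in\Psi^{\varepsilon/2-1}F+\Psi^{\varepsilon/2-1}\subset\Psi^{\varepsilon/2}$, so

$$
\|Av\|_{\varepsilon/2}\le C(\|Fv\|_{\varepsilon-1}+\|v\|)\le CN(v).
$$

Lemma A.2(c) now gives $Q(Av)\le CN(v)$. By (10), $V=P+\mathsf K^*$ modulo $\Psi^0$. Lemma A.1 and (11) yield

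$$
|\langle Vv,Av\rangle|\le CN(v)\|Av\|+CQ(v)\big(Q(Av)+\|v\|\big)\le CN(v)^2. \qquad ∎
$$

**Proposition A.4.** *There is $\varepsilon>0$ such that $\|u\|_\varepsilon\le CN(u)$ for all $u$.*

*Proof.* We first prove the estimate on $\mathcal V$, for each $\theta_0$.

*Case $\theta_0=0$.* Let $h,f$ be real vector fields with coefficients in $\Psi^0$. Up to order $0$, the operators $[h\cdot\nabla^\chi,f\cdot\nabla^\chi]$ and $[h,f]\cdot\nabla^\chi$ have symbols that agree on the interior of $\{\chi=1\}$. Their difference is thus bounded on $\mathcal V$. By Lemma A.3 and induction, $f^\delta\cdot\nabla^\chi$ is controlled for each $f\in\mathfrak L$, where $f^\delta$ is the same bracket formed from $R_zz$ and $b^\delta$.

By (H) and compactness, finitely many of these fields satisfy $\sum_kf_k^\delta(f_k^\delta)^\top\ge cI$ on $\mathbb R^d$ for small $\delta$. Inverting this matrix expresses each $e_j$ as a combination of the $f_k^\delta$ with coefficients in $\Psi^0$. Hence each component of $\nabla^\chi$ is controlled. On the spectrum of $v$ we have $\Lambda\le C(1+|\nabla^\chi|)$, and so $\|v\|_\varepsilon\le CN(v)$.

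*Case $\theta_0\ne0$.* Now $\Lambda$ is comparable to $1/\delta$ on the support of $\chi$. For a real function $g(x)$ in $\Psi^0$, put $F_g=ig\,\delta^{-1}\chi\in\Psi^1$. Then $F_g+F_g^*\in\Psi^0$.

Let $z\in\mathcal J$ satisfy $e^{iz\cdot\theta_0}\ne1$, and suppose that

$$
0\le\delta^{2-\kappa}g\le R_z\qquad\text{for some }\kappa\in(0,2]. \tag{12}
$$

For $v\in\mathcal V$ we have $\delta^{-1}v=Z\Delta_zv$ with the smooth function $Z=\chi/(e^{iz\cdot\theta}-1)$. Commuting $g$ with $\delta^{-1}\chi$ and using (9),

$$
\|F_gv\|_{\kappa/2-1}\le C\big(\delta^{-\kappa/2}\|gv\|+\|v\|\big)\le C\big(\|\rho_z\delta^{-1}v\|+\|v\|\big)\le CQ(v).
$$

So $F_g$ is controlled. Condition (12) holds for $g=1-\psi$, and for $g=\psi g_z^\delta$ if $z$ is fast.

As in the first case, $[h\cdot\nabla^\chi,F_g]-F_{h\cdot\nabla g}$ is bounded on $\mathcal V$. By Lemma A.3, $F_{g'}$ is controlled whenever $g'$ arises from one of these functions $g$ by repeated differentiation along $b^\delta$ and the fields $R_yy$, $y\in\mathcal J$.

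We claim that at every $x$ some such $g'$ has a nonzero limit as $\delta\to0$. If $\psi(x)<1$, take $g'=1-\psi$. A suitable $z$ exists because $\mathcal J$ generates $\mathbb Z^d$. If $\psi(x)=1$, then (A) provides a fast $z$ with $e^{iz\cdot\theta_0}\ne1$ and $g_z$ not flat at $x$. By (H), each $\partial^\alpha$ is, near $x$, a combination with smooth coefficients of products of the derivations $b$ and $a_yy$. Some such product, possibly the empty one, therefore does not annihilate $\psi g_z$ at $x$. This proves the claim.

By compactness, and since $1-\psi=1$ outside a compact set, finitely many of these functions satisfy $\sum_k(g_k')^2\ge c$ on $\mathbb R^d$ for small $\delta$. It follows that

$$
i\delta^{-1}\chi=\sum_k\frac{g'_k}{\sum_l(g'_l)^2}\,F_{g'_k}
$$

is controlled. Since $\Lambda\le C/\delta$, this again gives $\|v\|_\varepsilon\le CN(v)$.

*Conclusion.* Cover the torus by the interiors of finitely many of the balls defining the spaces $\mathcal V$. Let $\phi_k(\theta)$ be a subordinate partition of unity. By Lemma A.2(a) and (b), $N(\phi_ku)\le CN(u)$. Summing the estimates for $\phi_ku$ with the smallest exponent proves the proposition. ∎

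Write $\zeta\prec\zeta'$ for cutoffs in $C_c^\infty(\mathbb R\times\mathbb R^d)$ with $\zeta'=1$ near the support of $\zeta$.

**Proposition A.5** (Interior estimate). *Let $\zeta\prec\zeta'$ and $s,s'\in\mathbb R$. Every lattice function $u$ that is $C^1$ in time near the support of $\zeta'$ satisfies*

$$
\|\zeta u\|_s\le C\big(\|\zeta'Pu\|_s+\|\zeta'u\|_{s'}\big).
$$

*Proof.* Let $\zeta\prec\zeta_1\prec\zeta_2$. Put $w=\zeta_2u$ and $A=\Lambda^s\zeta_1$. Jumps have length $O(\delta)$, so $\zeta_1Pw=\zeta_1Pu$. By Lemma A.2(b),

$$
|\langle[P,A]w,Aw\rangle|\le\|w\|_s\,\|[P,A]^*Aw\|_{-s}\le C\|w\|_s\,Q(Aw).
$$

Lemma A.2(a) then gives $Q(\Lambda^s\zeta_1u)\le C(\|\zeta_1Pu\|_s+\|\zeta_2u\|_s)$. Next apply Proposition A.4 to $\Lambda^s\zeta(\zeta_1u)$, and use Lemma A.2(b) for the operator $\Lambda^s\zeta$. This yields

$$
\|\zeta u\|_{s+\varepsilon}\le C\big(\|\zeta Pu\|_s+Q(\Lambda^s\zeta_1u)\big)\le C\big(\|\zeta_2Pu\|_s+\|\zeta_2u\|_s\big).
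$$

Since $s$ is arbitrary, finitely many iterations with nested cutoffs prove the claim. ∎

### A.4. Regularity and convergence

*Proof of Theorem 3.1.* Let $K_0$ contain the spatial projection of $K$. Choose $\zeta\prec\zeta'$ with $\zeta=1$ near $K$ and with $\zeta'$ supported in $(0,\infty)\times\operatorname{int}\{\psi=1\}$. The master equation gives $\zeta'Pu^\delta=0$. The spatial Fourier transform of $\zeta'u^\delta$ is bounded by $\sup|\zeta'|$, because $p^\delta_t$ is a probability distribution. Hence $\|\zeta'u^\delta\|_{-d}\le C$, and Proposition A.5 bounds $\|\zeta u^\delta\|_s$ for every $s$.

The same holds for slightly larger cutoffs. Locally $\partial_t^ku^\delta=(L^*)^ku^\delta$ with $L^*\in\Psi^2$, so $\|\partial_t^k(\zeta u^\delta)\|_s$ is bounded for all $k$ and $s$.

Extend $\zeta u^\delta$ to a function $U^\delta$ on $\mathbb R\times\mathbb R^d$ by Fourier inversion over $[-\pi/\delta,\pi/\delta]^d$. The family $U^\delta$ is bounded in every Sobolev space, hence in every $C^k$. This bounds all difference quotients, and no constant depends on the initial law. ∎

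*Proof of Theorem 3.3.* By the Arzelà–Ascoli theorem, every subsequence of $U^\delta$ has a further subsequence that converges locally with all derivatives, say to $U$. For a test function $\varphi$,

$$
\delta^d\sum_x\varphi(x)U^\delta(t,x)=\mathbb E\big[\varphi(M_\delta(t))\,\zeta(t,M_\delta(t))\big].
$$

The left side tends to $\int\varphi\,U(t,\cdot)$, and the right side tends to $\mathbb E[\varphi(X_t)\zeta(t,X_t)]$. So $X_t$ has a smooth density, $U=\zeta p$, and the whole sequence converges. This proves (4). It also gives $\Delta_zu^\delta\to z\cdot\nabla p$, and dividing by $u^\delta$ gives (5).

Near $K_0$, formula (3) yields

$$
\overleftarrow b{}^\delta=-b^\delta-\sum_zz\,\frac{\Delta_{-z}(R_zu^\delta)}{u^\delta},\qquad
\overleftarrow D{}^\delta=\sum_zzz^\top\frac{(R_zu^\delta)(\cdot-\delta z)}{u^\delta}.
$$

Since $\Delta_{-z}(R_zu^\delta)\to-z\cdot\nabla(a_zp)$, we obtain (6). ∎

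### A.5. Necessity of the conditions

*Proof of Theorem 3.4.* A nonzero analytic function on a connected set is nowhere flat. So statement 1 is equivalent to (H) and (A), and by Theorem 3.3 it implies statements 2 and 3.

*Suppose (H) fails at $x_0$.* The Lie algebra generated by $\partial_t+b$ and the $a_zz$ then has rank at most $d$ at $(0,x_0)\in\mathbb R^{1+d}$. By Nagano (1966), a Lie algebra of analytic vector fields has an integral manifold through every point. Let $\Sigma$ be the one through $(0,x_0)$. Locally, $\Sigma=\{h_1=\dots=h_k=0\}$ with $k\ge1$ and independent differentials.

Let $\mathcal A=\partial_t+b\cdot\nabla+\frac12\sum_za_z(z\cdot\nabla)^2$. Near a point of $\Sigma$ where $a_z>0$, the constant field $z$ is tangent to $\Sigma$. A segment in direction $z$ therefore lies in $\Sigma$. Consequently $\mathcal Ah_i$ and $a_z(z\cdot\nabla h_i)^2$ vanish on $\Sigma$. The latter function is nonnegative, so it vanishes to second order. For $\Phi=\sum_ih_i^2$ we obtain, locally,

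$$
\mathcal A\Phi=2\sum_ih_i\,\mathcal Ah_i+\sum_{i,z}a_z(z\cdot\nabla h_i)^2\le C\Phi .
$$

Let $X_0=x_0$. By Itô's formula and Gronwall's lemma, $(t,X_t)$ stays in $\Sigma$ until it leaves a neighborhood of $(0,x_0)$. Since $\partial_t+b$ is tangent to $\Sigma$, the time slices of $\Sigma$ have dimension at most $d-1$. Thus $X_t$ has no density for small $t$, and statements 2 and 3 fail.

*Suppose the fast jumps generate a proper subgroup $\Gamma$.* Start from points $x_\delta\to x_0\in O$. The remaining jumps have bounded rates on a ball around $x_0$. For small $t$, the process stays in this ball with probability close to one. We can thus fix $t>0$ such that, for small $\delta$,

$$
\mathbb P\big(M_\delta(t)\in x_\delta+\delta\Gamma\big)\ge\tfrac34 .
$$

Choose $e\in\mathbb Z^d\setminus\Gamma$. Statement 2 implies that $p_t^\delta(x+\delta e)/p_t^\delta(x)\to1$ locally uniformly on $\{p_t>0\}$. So does statement 3: positivity forces $\mathcal J$ to generate $\mathbb Z^d$, and the ratio is then a finite product of ratios from (5) and their inverses.

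Take a compact subset of $\{p_t>0\}$ whose interior has probability greater than $0.9$. For small $\delta$, its intersection with $x_\delta+\delta\Gamma$ has $p_t^\delta$-mass at least $0.65$. The translate of this intersection by $\delta e$ is disjoint from it and has mass at least $0.65-o(1)$. This is a contradiction. ∎

### A.6. Transfer and rate of convergence

*Proof of Proposition 4.1.* We first show that almost surely $(t,X_t)\in G$ for all $t\in[t_0,T]$. Apply Itô's formula to $\log(p_t(X_t)+\eta)$, from time $t_0$ until $X$ leaves a compact set $K_0\subset O$. Since $p$ is smooth and nonnegative, $|\nabla p|^2\le Cp$ on $[t_0,T]\times K_0$. The drift and the rate of quadratic variation are therefore bounded in absolute value by $C/(p+\eta)$. Moreover,

$$
\mathbb E\left[\frac{\mathbf 1_{K_0}(X_t)}{p_t(X_t)+\eta}\right]\le|K_0| .
$$

So the expected maximal increment of the stopped logarithm is bounded uniformly in $\eta$. As $p_{t_0}(X_{t_0})>0$ almost surely, letting $\eta\to0$ and then enlarging $K_0$ proves the claim.

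Given $\eta>0$, convergence in law now provides a compact $K\subset G$ that contains the graph of $M_\delta$ over $[t_0,T]$ with probability at least $1-\eta$, for small $\delta$. Stop both backward processes when they leave $K$. Put $q=p_t^\delta(x-\delta z)/p^\delta_t(x)$ and $\hat q=1-\delta z\cdot s(t,x)$. By Girsanov's formula for jump processes, the relative entropy of the stopped exact law with respect to the stopped sampler is at most

$$
\int_{t_0}^T\sum_{x:(t,x)\in K}p_t^\delta(x)\sum_zr^\delta(x\,|\,x-\delta z)\Big(q\log\frac q{\hat q}-q+\hat q\Big)\mathrm dt .
$$

By (5), the last factor equals $\frac{\delta^2}2\big(z\cdot(s-\nabla\log p_t)\big)^2+o(\delta^2)$, uniformly on $K$. Also $\delta^2r^\delta(x\,|\,x-\delta z)\to a_z(x)$. By (4), the upper limit of the relative entropy is at most half the integral in the proposition. Pinsker's inequality gives the claimed bound for the stopped laws. Removing the stopping adds at most $\eta$, which is arbitrary. ∎

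*Proof of Proposition 4.2.* Let $w=u^\delta-p$ on the lattice, and take the cutoffs from the proof of Theorem 3.1. Taylor's formula gives, locally with all derivatives,

$$
L^*p=-\nabla\cdot(b^\delta p)+\tfrac12\sum_z(z\cdot\nabla)^2(R_zp)+O(\delta).
$$

Since $p$ solves the Fokker–Planck equation of (2), we get $\|\zeta'Pw\|_s\le C\delta$ for every $s$.

Apply (7) to $\varphi(x)=\zeta'(t,x)e^{-i\xi\cdot x}$, and compare $\int\varphi\,p_t$ with its Riemann sum. This bounds the spatial Fourier transform of $\zeta'w$ by $C\delta(1+|\xi|)^{m+1}$. Hence $\|\zeta'w\|_{s'}\le C\delta$ for sufficiently negative $s'$.

Proposition A.5 gives $\|\zeta w\|_s\le C\delta$ for every $s$. The identity $\partial_tw=L^*w+Pw$, with a slightly larger cutoff, gives the same bound for $\partial_t(\zeta w)$. By the Sobolev embedding, all spatial difference quotients of $w$ are locally $O(\delta)$. The remaining claims follow from the formulas in the proof of Theorem 3.3. ∎
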